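\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\;min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{{\rm I}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{^{\top}}

\title{Limits of Locally Coupled Convex State Estimation against Sparse Integrity Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $n$-dimensional state from $m$ scalar sensors, any $n$ of which determine the state. An attacker controls $p$ of the sensors. Combinatorial search is robust whenever $m\geq n+2p$. We ask what can be guaranteed, over all such measurement matrices, by minimizing a sum of symmetric convex costs that each depend on at most $k$ residues. The costs may be tailored to the matrix, and their number is not limited. For $k=1$, which is the class of Han, Mo and Xie, we prove that exactly $\max\{n+2p,(2p-1)n+1\}$ sensors are needed. Our main result is that this loss persists when large groups of sensors are coupled. For $m=2n$ and $k\leq n/2$, there is an open set of matrices on which $14$ attacked sensors defeat every such estimator, while combinatorial search tolerates $\lfloor n/2\rfloor$. For every $k<n$, the guaranteed tolerance is $O(\frac mn\min\{k,1+\frac{\log(2m/n)}{\log(n/k)}\})$. This order is shown to be tight when $m\geq3n$ is polynomial in $n$ and $k\leq n^{1-\epsilon}$, and also when $n,k$ are fixed and $m\to\infty$.
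\end{abstract}

\section{Introduction}

Power grids and other industrial systems are monitored by more sensors than observability requires. If an adversary seizes a few sensors and falsifies their readings, this redundancy is what allows the operator to recover the state. Using it in full calls for a search over subsets of sensors, so in practice one minimizes a convex function of the residues instead. This article asks how much redundancy is lost in doing so.

Han, Mo and Xie~\cite{han2015} studied estimators that assign one convex cost to each sensor. For given costs, they found nearly matching sufficient and necessary conditions for robustness, and they noted that their sufficient condition is stronger than the one for combinatorial recovery. Their analysis does not say how large the gap is once the costs are chosen optimally. Nor does it say whether the gap closes if each cost may compare the residues of several sensors. We address both questions for scalar sensors, in the worst case over measurement matrices in general position.

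\emph{Related Work}: Fawzi et al.~\cite{fawzi} showed that $p$ attacks can be corrected if and only if observability survives the removal of any $2p$ sensors. Chong et al.~\cite{chong} reach this limit by comparing estimates from subsets of sensors. For Gaussian matrices with $m/n>1$ fixed, $l_1$ minimization corrects a constant fraction of the measurements~\cite{candes}, so any obstruction must come from the structure of the matrix. Further tests for a given per-sensor estimator appear in~\cite{han2016}.

In statistics, the quantity of interest is the breakdown point at a fixed design. Mizera and M\"uller~\cite{mizera} characterized it for a broad class of M-estimators and showed that certain non-convex losses attain the maximum. Giloni et al.~\cite{giloni} increased it for least absolute deviations by choosing weights. Traonmilin et al.~\cite{traonmilin} optimized over general convex regularizers, with criteria that do not depend on the matrix. We know of no earlier lower bound against all convex costs that are adapted to the matrix and couple groups of sensors.

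The best general guarantee we know for per-sensor costs follows from Forster's theorem~\cite{forster}. After a change of coordinates and a rescaling, rows in general position become unit vectors with $\sum_iH_i\T H_i=(m/n)\I_n$. Hence $\sum_i|H_iu|\geq(m/n)\norm u$, and $m\geq2pn+1$ sensors suffice. The closest result to our sharper count is \cite[Cor.~3.1]{lavi}, whose real case is attributed there to Ambrus and Grundbacher. It implies that some row satisfies $\lceil m/n\rceil|H_iu|\leq\sum_j|H_ju|$ for all $u$. Together with the first step of our proof, it gives Lemma~\ref{lem:weights} below with a non-strict inequality. We need the strict one and prove it by a different argument.

We call an estimator $k$-local if each of its cost terms involves at most $k$ residues, and we prove the following.
\begin{enumerate}[(i)]
\item For $k<n$, there are matrices in general position on which every $k$-local estimator is defeated by
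\[
O\Big(\frac mn\min\Big\{k,\,1+\frac{\log(2m/n)}{\log(n/k)}\Big\}\Big)
\]
attacked sensors (Theorem~\ref{thm:nec2}). If $m=O(n)$ and $k\leq0.99n$, this number is a constant.
\item For $k=1$, robustness to $p$ attacks can be guaranteed if and only if $m\geq\max\{n+2p,(2p-1)n+1\}$ (Theorems~\ref{thm:suf1} and~\ref{thm:nec1}).
\item For fixed $k\leq n$ and large $m$, any attacked fraction below $(k+2)/(8n)$ can be tolerated (Theorem~\ref{thm:suf2}). The factor $k$ in (i) is therefore needed.
\end{enumerate}

Section~\ref{sec:setup} defines the model and the estimators. Section~\ref{sec:main} proves the sufficient and the necessary conditions, and Section~\ref{sec:conclusion} concludes. Two lemmas are proved in the appendix.

\section{Problem Setup}\label{sec:setup}
\subsection{System Model}
Let $m\geq n$ and $\mathcal S\triangleq\{1,\dots,m\}$. Sensor $i\in\mathcal S$ reports the scalar
\begin{align}
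y_i=z_i+a_i,\qquad z_i=H_ix+w_i,
\end{align}
where $x\in\R^n$ is the state, $w_i$ is noise and $a_i$ is injected by the attacker. The matrix $H\in\R^{m\times n}$ has rows $H_i$. It is in \emph{general position} if any $n$ rows are linearly independent. Such matrices are dense in $\R^{m\times n}$.

For $G\subseteq\mathcal S$, we write $H_G$ and $v_G$ for the rows and entries indexed by $G$. The number of non-zero entries of $a$ is $\norm a_0$, and $a$ is a \emph{$(p,m)$-sparse attack} if $\norm a_0\leq p$. An unmarked norm is the Euclidean or the spectral norm. The standard basis of $\R^n$ is $e_1,\dots,e_n$.

\subsection{A General Local Estimator}
\begin{definition}[$k$-local estimator]
An estimator is $k$-local if it has the form
\begin{align}
g(y)\triangleq\argmin_{\hat x}F(y-H\hat x),\quad F(v)=\sum_{|G|\leq k}f_G(v_G),\label{eq:local}
\end{align}
where each $f_G:\R^G\to\R$ is convex and non-negative, with $f_G(-v)=f_G(v)$ and $f_G(0)=0$.
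\end{definition}

The functions $f_G$ may depend on $H$ and $p$, may grow at any rate, and need not be easy to compute. The class includes:
\begin{enumerate}[(a)]
\item the estimators of~\cite{han2015} for scalar sensors, which form the case $k=1$;
\item pairwise costs such as $\sum_{i<j}|v_i-v_j|$, with $k=2$;
\item sums of norms over possibly overlapping groups of $k$ sensors;
\item $\norm{Wv}_1$, where each row of $W$ has at most $k$ non-zero entries.
\end{enumerate}

We regard $g(y)$ as the set of all minimizers.

\begin{definition}[Robustness]
The estimator is $p$-robust if, for every $z$, the sets $g(z+a)$ with $\norm a_0\leq p$ are non-empty and have a bounded union.
\end{definition}

This is the notion of~\cite{han2015}, required for every rule of breaking ties. Otherwise the choice $F=0$ would allow any estimator to be hidden in that rule.

\begin{definition}[Guaranteed tolerance]
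Let $p^*(m,n,k)$ be the largest $p$ such that every $H\in\R^{m\times n}$ in general position admits a $p$-robust $k$-local estimator.
\end{definition}

\begin{remark}\label{rem:singleton}
The function $p^*$ is non-decreasing in $k$, and it obeys the combinatorial limit $p^*\leq(m-n)/2$ of~\cite{fawzi}. Indeed, some $u\neq0$ has $\norm{Hu}_0\leq m-n+1$. If $m<n+2p$, then $Hu=a-a'$ for two $(p,m)$-sparse attacks. The identity $g(ta)=g(ta')+tu$ for all $t$ then contradicts robustness.
\end{remark}

\section{Robust Analysis for Local Estimators}\label{sec:main}
We first construct robust estimators and then show that they cannot be improved by much. The constructions rest on three lemmas.

\begin{lemma}\label{lem:margin}
Let $F$ be a semi-norm and $\gamma>0$. Suppose that
\begin{align}
F(a+Hu)-F(a)\geq\gamma\norm u\label{eq:margin}
\end{align}
for all $u$ and all $\norm a_0\leq p$. Then $g$ is $p$-robust, and $\norm{\hat x-x}\leq2F(w)/\gamma$ for every $\hat x\in g(Hx+w+a)$ with $\norm a_0\leq p$.
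\end{lemma}
\begin{proof}
The cost at $\hat x$ is at least $F(a)+\gamma\norm{x-\hat x}-F(w)$, so a minimizer exists. The cost at $x$ is at most $F(a)+F(w)$. Comparing the two gives the bound.
\end{proof}

The proofs of the next two lemmas are in the appendix. The first balances the individual sensors.

\begin{lemma}\label{lem:weights}
Let $H$ be in general position and let $K\geq1$ be an integer. Suppose that $m\geq Kn+2$, or that $m=Kn+1$ and $K,n\geq2$. Then there are weights $\omega_i>0$ and a number $\lambda>K$ such that
\begin{align}
\lambda\,\omega_i|H_iu|\leq\sum_{j\neq i}\omega_j|H_ju|,\quad\forall i\in\mathcal S,\ u\in\R^n.\label{eq:weights}
\end{align}
\end{lemma}

The second builds a cost for a group of sensors. For $R\subseteq\mathcal S$, let $P_R\triangleq H_R^+H_R$ be the orthogonal projection onto the row space of $H_R$, where $H_R^+$ is the pseudo-inverse.

\begin{lemma}\label{lem:group}
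Let $|G|=k$, $1\leq r\leq\min\{k,n\}$, $d=k-r+1$ and $\Gamma=k(2^k+2)$. Suppose that $\norm{P_R-P_{R'}}\leq\delta$ for all $r$-subsets $R,R'$ of $G$. Then there is a semi-norm $f_G$ such that
\begin{multline}
f_G(a+H_Gu)-f_G(a)\\
\geq d\norm{P_Ru}-(2\norm a_0+\Gamma\delta)\norm u\label{eq:group}
\end{multline}
for all $a\in\R^G$, all $u\in\R^n$ and all $r$-subsets $R$ of $G$.
\end{lemma}

\begin{remark}
In the force analogy of~\cite{han2015}, the group holds the estimate with force $d$ in each of $r$ directions, and each attacked member costs at most two units. For $r\approx k/2$, the total $dr$ is of order $k^2$. Separate costs on the same sensors supply only $k$ unit forces.
\end{remark}

We can now state the sufficient conditions.

\begin{theorem}[Sufficient Condition I]\label{thm:suf1}
Let $p\geq1$ and let $H$ be in general position. If
\begin{align}
m\geq\max\{n+2p,\ (2p-1)n+1\},\label{eq:count}
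\end{align}
then some cost $F(v)=\sum_i\omega_i|v_i|$ gives a $p$-robust estimator.
\end{theorem}
\begin{proof}
Put $K=2p-1$. If $p=1$ or $n=1$, then \eqref{eq:count} reads $m\geq Kn+2$. Otherwise $K,n\geq2$ and $m\geq Kn+1$. In both cases Lemma~\ref{lem:weights} applies and gives $\omega_i|H_iu|\leq F(Hu)/(1+\lambda)$. For $\norm a_0\leq p$, it follows that
\[
F(a+Hu)-F(a)\geq\Big(1-\frac{2p}{1+\lambda}\Big)F(Hu).
\]
Since $1+\lambda>2p$ and $u\mapsto F(Hu)$ is a norm, \eqref{eq:margin} holds.
\end{proof}

\begin{theorem}[Sufficient Condition II]\label{thm:suf2}
Let $1\leq k\leq n$ and $0<\beta<(k+2)/(8n)$. There is an $m_0=m_0(n,k,\beta)$ such that, for $m\geq m_0$, every $H$ in general position admits a $\lfloor\beta m\rfloor$-robust $k$-local estimator.
\end{theorem}
\begin{proof}
We need groups to which Lemma~\ref{lem:group} applies and whose projections average to nearly a multiple of the identity, as in the isotropic positions of~\cite{forster,bcct}. Both properties depend on the state coordinates, so we choose the groups and the coordinates together.

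Put $r=\lceil k/2\rceil$ and $d=k-r+1$. Then $dr\geq k(k+2)/4$, so we can fix $\delta>0$ with
\begin{align}
(d+\Gamma)\delta<dr/n-2k\beta.\label{eq:delta}
\end{align}

\emph{Step 1: the groups.} Let $\mathcal Z$ be the space of symmetric $n\times n$ matrices with zero trace. For $Z\in\mathcal Z$, let $P_R(Z)$ be the orthogonal projection onto the row space of $H_Re^Z$.

Partition the compact set of rank-$r$ orthogonal projections into finitely many cells of diameter less than $\delta$. Color each $r$-set $R$ by the cell containing $P_R(Z)$. By Ramsey's theorem~\cite{ramsey}, there is an $L=L(n,r,\delta)$ such that any $L$ sensors include $n$ whose $r$-subsets all have the same color.

Let $b=\lfloor(m-L)/n\rfloor$, which is positive for large $m$. For a family $\Pi$ of $b$ disjoint $n$-subsets of $\mathcal S$, define
\[
\Delta_\Pi(Z)\triangleq\max_{B\in\Pi}\ \max_{R,R'\subseteq B}\norm{P_R(Z)-P_{R'}(Z)},
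\]
where $|R|=|R'|=r$. Removing monochromatic sets one at a time shows that every $Z$ has a family with $\Delta_\Pi(Z)<\delta$.

Given $Z$, draw $\Pi$ with probability proportional to $\max\{0,\delta-\Delta_\Pi(Z)\}$. Then draw uniformly a member $B\in\Pi$, a $k$-set $G\subseteq B$ and an $r$-set $R\subseteq G$. Each sensor lies in $G$ with probability at most $k/(nb)$. The matrix $M(Z)\triangleq\E P_R(Z)$ is bounded and continuous in $Z$, and its trace is $r$.

\emph{Step 2: the coordinates.} Define
\[
\ell_R(t)\triangleq\ln\det(H_Re^{2tZ}H_R\T).
\]
In an orthonormal eigenbasis of $Z$, the Cauchy--Binet formula writes the determinant as a non-negative combination of exponentials in $t$. Hence $\ell_R$ is convex, and
\[
2\tr(ZP_R(Z))=\ell_R'(1)\geq\ell_R(1)-\ell_R(0).
\]
Sz\'asz's inequality \cite[Sec.~7.8]{horn} states that the geometric mean of the principal $r\times r$ minors of a positive definite $n\times n$ matrix $W$ is at least $(\det W)^{r/n}$. Apply it to $W=H_Be^{2Z}H_B\T$. Since $\tr Z=0$, we get
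\[
\E[\ell_R(1)\mid B]\geq\tfrac rn\ln\det(H_BH_B\T).
\]
The right side and $\ell_R(0)$ are finite and do not depend on $Z$. Thus there is a $c>0$, independent of $Z$, such that $\tr(ZM(Z))\geq-c$ on $\mathcal Z$.

The map $Z\mapsto-c\delta^{-2}(M(Z)-\frac rn\I_n)$ is continuous and sends $\mathcal Z$ into a bounded subset of $\mathcal Z$. By Brouwer's theorem it has a fixed point. At that point the Frobenius norm satisfies
\[
c\delta^{-2}\norm{M(Z)-\tfrac rn\I_n}_F^2=-\tr(ZM(Z))\leq c.
\]
Hence $u\T M(Z)u\geq r/n-\delta$ for every unit vector $u$.

\emph{Step 3: the cost.} Fix this $Z$. Every $G$ of positive probability satisfies the hypothesis of Lemma~\ref{lem:group} for the matrix $He^Z$. Let $F(v)\triangleq\E f_G(v_G)$, which is a $k$-local semi-norm. Take $\norm u=1$ and $\norm a_0\leq\beta m$. Averaging \eqref{eq:group} and using $\norm{P_R(Z)u}\geq u\T P_R(Z)u$, we obtain
\[
F(a+He^Zu)-F(a)\geq\frac{dr}n-\frac{2k\beta m}{nb}-(d+\Gamma)\delta.
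\]
Since $m/(nb)\to1$, \eqref{eq:delta} makes the right side positive for all $m\geq m_0(n,k,\beta)$. By homogeneity and the invertibility of $e^Z$, \eqref{eq:margin} holds for $H$.
\end{proof}

We turn to the necessary conditions. The first one shows that \eqref{eq:count} cannot be lowered.

\begin{theorem}[Necessary Condition I]\label{thm:nec1}
If $n\leq m\leq(2p-1)n$, then there is a non-empty open set of matrices $H$ for which no $1$-local estimator is $p$-robust.
\end{theorem}
\begin{proof}
Assign to each sensor $i$ a coordinate $j(i)$, using each coordinate at most $2p-1$ times. Consider any $H$ with $\norm{H_i\T-e_{j(i)}}_\infty<1/(2m)$ for all $i$. Let $z=0$ and $c_i\triangleq\lim_{t\to\infty}f_i(t)/t$. The two attacks below are those of~\cite{han2016} and~\cite{han2015}.

Suppose that some $c_i$ is infinite. Attack sensor $i$ alone with $a_i=t$, and pick $u$ with $H_iu=1$. For $\hat x$ in any fixed bounded set, moving to $\hat x+u$ lowers the $i$th term by an amount that tends uniformly to infinity with $t$. The other terms change by bounded amounts. So the set contains no minimizer for large $t$, and the estimator is not robust.

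If all $c_i$ vanish, then $F=0$, which is not robust either. It remains to treat $c\triangleq\max_ic_i\in(0,\infty)$. Let $j$ be the coordinate of a sensor attaining $c$, and let $T=\{i:j(i)=j\}$. Let $\mathcal I$ consist of the $\min\{p,|T|\}$ members of $T$ with the largest $c_i$. Since $|T\setminus\mathcal I|\leq|\mathcal I|-1$, we have $\sum_{\mathcal I}c_i-\sum_{T\setminus\mathcal I}c_i\geq c$. For $v=He_j$, this gives
\begin{align}
\sum_{i\in\mathcal I}c_i|v_i|-\sum_{i\notin\mathcal I}c_i|v_i|\geq c/2.\label{eq:violate}
\end{align}
Set $a_i=tv_i$ on $\mathcal I$ and $a_i=0$ elsewhere. As $t\to\infty$, $F(a-H\hat x)/t$ tends to the first sum in \eqref{eq:violate}, uniformly for bounded $\hat x$. At $\hat x=te_j$ it tends to the second sum. Again no bounded set contains a minimizer for large $t$.
\end{proof}

For $k>1$, the attack can enter a cost term together with clean residues, so the criterion of~\cite{han2015} no longer applies. We use instead an attack whose difference from a true change of state looks small to every group.

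\begin{lemma}\label{lem:attack}
Let $A\in\R^{m\times n}$ have at most $D$ non-zero entries in each column, and let any $k$ of its rows be linearly independent, where $k\leq n$. Define
\[
\kappa\triangleq\min\{\norm{A\T\mu}_1:\norm\mu_1=1,\ \norm\mu_0\leq k\}>0.
\]
If all entries of $E\triangleq H-A$ are at most $\kappa/(4n)$ in absolute value, then no $k$-local estimator for $H$ is $D$-robust.
\end{lemma}
\begin{proof}
Let $|G|\leq k$. For all $\mu\in\R^G$,
\[
\norm{H_G\T\mu}_1\geq\norm{A_G\T\mu}_1-\norm{E_G\T\mu}_1\geq\tfrac34\kappa\norm\mu_1.
\]
The left side is the support function of $H_G[-1,1]^n$, so this set contains the cube $\frac34\kappa[-1,1]^G$. For each $j$, we can therefore write
\[
3E_Ge_j=\frac1n\sum_{l=1}^n\theta_lH_Ge_l,\qquad|\theta_l|\leq1,
\]
where $\theta$ depends on $G$ and $j$. Convexity and symmetry give
\[
f_G(3tE_Ge_j)\leq\frac1n\sum_{l=1}^nf_G(tH_Ge_l),\quad\forall t>0.
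\]
The coefficients $\theta_l$ have disappeared, so we can sum over $G$:
\begin{align}
F(3tEe_j)\leq\Lambda(t)\triangleq\max_lF(tHe_l),\quad\forall j.\label{eq:small}
\end{align}
If $\Lambda$ vanishes identically, then $g(0)$ contains a line and the estimator is not robust. Otherwise $\Lambda(t)\to\infty$, because $\Lambda$ is convex, non-negative and zero at $0$.

Given $t$, choose $j$ with $F(tHe_j)=\Lambda(t)$. Let $z=0$ and $a=3tAe_j$, so that $\norm a_0\leq D$. The candidate $3te_j$ has residue $-3tEe_j$. By \eqref{eq:small}, every $\hat x\in g(a)$ thus satisfies $F(a-H\hat x)\leq\Lambda(t)$. On the other hand,
\[
tHe_j=\tfrac13\big[(a-H\hat x)+3tEe_j+H\hat x\big].
\]
Convexity now gives $3\Lambda(t)\leq2\Lambda(t)+F(H\hat x)$, that is, $F(H\hat x)\geq\Lambda(t)$. As $t\to\infty$, the minimizers leave every bounded set or fail to exist.
\end{proof}

\begin{theorem}[Necessary Condition II]\label{thm:nec2}
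Let $1\leq k<n\leq m$, and put
\begin{gather*}
q=\Big\lceil\frac mn\Big\rceil,\qquad s=2+\Big\lceil\frac{\ln(15q)}{\ln(n/k)}\Big\rceil,\\
D=\min\{\lceil km/n\rceil,\ qs\}.
\end{gather*}
There is a non-empty open set of matrices $H\in\R^{m\times n}$ for which no $k$-local estimator is $D$-robust. In particular, $p^*(m,n,k)<D$.
\end{theorem}
\begin{proof}
We construct a bipartite graph between rows and columns in which each column has degree at most $D$ and any $t\leq k$ rows have at least $t$ neighbors. Such graphs are known as combinatorial batch codes~\cite{batch}, and both constructions below are standard.

For the bound $\lceil km/n\rceil$, join row $i$ to the columns $(i-1)k+1,\dots,ik$ modulo $n$. Each row then has $k$ neighbors, and the column degrees differ by at most one.

For the bound $qs$, start with $qn\geq m$ rows. Choose $s$ maps from rows to columns, independently and uniformly among the maps with $q$ preimages per column. Join each row to its images. One map sends $t$ given rows into $t$ given columns with probability
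\[
\prod_{l=0}^{t-1}\frac{qt-l}{qn-l}\leq(t/n)^t.
\]
Hence the probability that some $t\leq k$ rows have at most $t$ neighbors is at most
\begin{align*}
\sum_{t=1}^k\binom{qn}t\binom nt\Big(\frac tn\Big)^{st}
&\leq\sum_{t=1}^k\big[e^2q(k/n)^{s-2}\big]^t\\
&\leq\sum_{t\geq1}(e^2/15)^t<1.
\end{align*}
Fix an outcome that avoids this event, and keep $m$ of the rows.

In either graph, place independent variables on the edges and zeros elsewhere. By Hall's theorem, any $k$ rows can be matched to distinct columns, so they have a $k\times k$ minor that is a non-zero polynomial. Choose real values at which none of these finitely many polynomials vanishes. The resulting matrix $A$ satisfies Lemma~\ref{lem:attack}, which provides the open set. That set contains matrices in general position.
\end{proof}

For $m=2n$ and $k\leq n/2$, we have $q=2$ and $s\leq7$. So $14$ attacked sensors suffice in every dimension.

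\begin{remark}
The open set need not be very small. Suppose that $A$ is a $0$-$1$ matrix with $s$ ones per row, and that any $t\leq k$ rows meet at least $3st/4$ columns. Then $\kappa\geq s/2$~\cite{berinde}. Lemma~\ref{lem:attack} allows every entry to move by $s/(8n)$, which adds up to one eighth of the $l_1$ norm of each row.
\end{remark}

Combining the four theorems shows how tight the conditions are.

\begin{corollary}
Fix $\epsilon\in(0,1)$ and $C\geq3$.
\begin{enumerate}[(i)]
\item For all $m\geq n$,
\[
p^*(m,n,1)=\Big\lfloor\tfrac12\min\{m-n,\ \lceil m/n\rceil\}\Big\rfloor.
\]
\item If $3n\leq m\leq Cn$ and $k\leq(1-\epsilon)n$, or if $3n\leq m\leq n^C$ and $k\leq n^{1-\epsilon}$, then $p^*(m,n,k)=\Theta(m/n)$. The constants depend only on $\epsilon$ and $C$.
\item For fixed $k<n$,
\[
\frac{k+2}{8n}\leq\liminf_{m\to\infty}\frac{p^*}m\leq\limsup_{m\to\infty}\frac{p^*}m\leq\frac kn.
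\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Remark~\ref{rem:singleton} and Theorems~\ref{thm:suf1} and~\ref{thm:nec1}. For $m\geq3n$, it gives $p^*(m,n,k)\geq m/(4n)$. In both ranges of (ii), the number $s$ in Theorem~\ref{thm:nec2} is bounded, which gives the matching bound. Part (iii) follows from Theorems~\ref{thm:suf2} and~\ref{thm:nec2}.
\end{proof}

Two comments are in order. First, in the ranges of (ii), arbitrary convex costs on all groups of $k$ sensors improve the guarantee of weighted $l_1$ estimation by at most a constant factor. More generally, suppose that $k<n$, $n\geq12/\beta$ and $p^*\geq\beta m$. Since $q\leq2m/n$ and $\ln(n/k)\geq(n-k)/n$, Theorem~\ref{thm:nec2} forces
\[
k>n-4\beta^{-1}\ln(15q).
\]
With polynomially many sensors, tolerating a fixed fraction thus requires single cost terms that involve $n-O(\log n)$ sensors.

Secondly, the range $k\leq(1-\epsilon)n$ in (ii) cannot be extended to $(1+\epsilon)n$. For $n\leq k\leq m$ and $H$ in general position, Lemma~\ref{lem:group} applies to every group with $r=n$ and $\delta=0$. Summing \eqref{eq:group} over the $m$ cyclic intervals of length $k$ gives \eqref{eq:margin} whenever $2p<m(k-n+1)/k$.

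\section{Concluding Remarks}\label{sec:conclusion}
For scalar sensors in general position, we have found the exact worst-case number of sensors that per-sensor convex costs require. We have also shown that, when $m=O(n)$, costs coupling up to $(1-\epsilon)n$ sensors can still be defeated by a constant number of attacks.

Several questions remain open. For $k\leq n/2$ and $m\geq3n$, outside the ranges of the corollary, our bounds differ by a factor $O(\min\{k,\log(m/n)\})$. The threshold $m_0$ in Theorem~\ref{thm:suf2} comes from Ramsey's theorem and is very large. Finally, the necessary conditions concern the class \eqref{eq:local}. They do not cover data-dependent reweighting, or auxiliary variables shared between cost terms.

\section{Appendix}
\subsection*{Proof of Lemma~\ref{lem:weights}:}
\emph{Step 1: equalizing the sensors.} For $\omega\geq0$, define
\[
T_i(\omega)\triangleq\min\Big\{\sum_{j\neq i}\omega_j|H_ju|:H_iu=1\Big\}.
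\]
This is a linear program whose feasible polyhedron does not depend on $\omega$. So $T_i$ is the minimum of finitely many linear functions with non-negative coefficients. In particular, $T$ is continuous, concave, monotone and positively homogeneous.

The set $\Omega=\{\omega\geq0:\norm\omega_1=1,\ T(\omega)\geq\omega\}$ is compact and convex. It is non-empty: since $m>n$, there is a dependency $\sum_jc_jH_j=0$ with $\norm c_1=1$, and then $(|c_j|)_j\in\Omega$. By monotonicity, $\omega\mapsto T(\omega)/\norm{T(\omega)}_1$ maps $\Omega$ into itself. Brouwer's theorem gives $\omega\in\Omega$ and $\lambda\geq1$ with $T(\omega)=\lambda\omega$, which implies \eqref{eq:weights}.

If $\omega$ had at most $n$ non-zero entries, general position would give $T_i(\omega)=0$ on its support, which is impossible. So it has at least $n+1$. Then every $T_i(\omega)$ is positive, and hence so is every $\omega_i$.

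It remains to prove $\lambda>K$. Suppose that $\lambda\leq K$. Replace $H_i$ by $\omega_iH_i$. There are then vectors $u_i$ with $H_iu_i=1$ such that the matrix
\[
b_{ij}\triangleq|H_ju_i|\ \ (j\neq i),\qquad b_{ii}\triangleq0
\]
has all row sums equal to $\lambda$.

\emph{Step 2: reduction to an irreducible matrix.} Let $X_0$ be a strongly connected component of the directed graph of $(b_{ij})$ with no outgoing edge, and let $\nu=m-|X_0|$. Each $u_i$ with $i\in X_0$ is non-zero and lies in the common kernel $V$ of the other $\nu$ rows. So $\nu<n$ and $\dim V=n-\nu$. The rows in $X_0$, restricted to $V$, are in general position, and their block of $(b_{ij})$ still has row sums $\lambda$. Moreover,
\[
(m-\nu)-K(n-\nu)=m-Kn+(K-1)\nu,
\]
so the hypothesis on $m,n,K$ is preserved. We may therefore assume that $(b_{ij})$ is irreducible.

By the Perron--Frobenius theorem, there are $\pi_i>0$ with $\sum_i\pi_ib_{ij}=\lambda\pi_j$. Define
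\[
\sigma_{ij}\triangleq\tfrac12(\pi_ib_{ij}+\pi_jb_{ji}),\qquad\sigma(i,X)\triangleq\sum_{j\in X}\sigma_{ij}.
\]
Then $\sigma(i,\mathcal S)=\lambda\pi_i\leq K\pi_i$.

\emph{Step 3: optimal partitions.} We use the exchange argument of Lov\'asz~\cite{lovasz}. Call a partition of $\mathcal S$ into $K$ possibly empty classes \emph{optimal} if it minimizes the sum of $\sigma_{ij}$ over pairs in the same class. Moving $i$ from its class $X$ to a class $Y$ changes this sum by $\sigma(i,Y)-\sigma(i,X)$. Hence an optimal partition has two properties:
\begin{enumerate}[(a)]
\item $\sigma(i,X)\leq\pi_i$ for $i\in X$;
\item if equality holds, then $\sigma(i,Y)=\pi_i$ for every class $Y$, and moving $i$ to any class preserves optimality.
\end{enumerate}

Let $Q$ be an $(n+1)$-subset of a class. It carries a dependency $\sum_{j\in Q}c_jH_j=0$ with all $c_j\neq0$. Applying it to $u_i$ gives $|c_i|\leq\sum_{j\in Q}b_{ij}|c_j|$ for $i\in Q$. Multiply by $\pi_i|c_i|$ and sum:
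\[
\sum_{i\in Q}\pi_ic_i^2\leq\sum_{i\in Q}\sigma(i,Q)c_i^2-\frac12\sum_{i,j\in Q}\sigma_{ij}(|c_i|-|c_j|)^2.
\]
In view of (a), for all $i,j\in Q$,
\begin{align}
\sigma(i,Q)=\pi_i,\qquad\sigma_{ij}>0\ \Rightarrow\ |c_i|=|c_j|.\label{eq:tight}
\end{align}

Suppose that a class $X$ has $n+2$ or more members. For distinct $i,j\in X$, choose $Q\subseteq X$ containing $i$ but not $j$. Then (a) and \eqref{eq:tight} give $\sigma_{ij}=0$. So $\sigma$ vanishes inside $X$, which contradicts \eqref{eq:tight}.

Nor can two classes both have $n+1$ members. By \eqref{eq:tight} and (b), we could move a member from one to the other and obtain an optimal partition with a class of size $n+2$. Therefore $m\leq Kn+1$, which settles the case $m\geq Kn+2$.

\emph{Step 4: the case $m=Kn+1$ with $K,n\geq2$.} Now every optimal partition has one large class $Q$ of size $n+1$, and its other classes have size $n$. Let $Y$ be one of the others. For each $i\in Q$, moving $i$ gives an optimal partition with large class $Y\cup\{i\}$. By \eqref{eq:tight}, $\sigma_{li}=\pi_l-\sigma(l,Y)$ for $l\in Y$. Thus, in any optimal partition, a sensor outside the large class has the same weight $\sigma$ to all members of that class.

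Apply this observation to the large class $Y\cup\{i\}$ and a sensor $j\in Q\setminus\{i\}$. Together with (b) for the original partition, it gives
\[
n\sigma_{ji}=\sigma(j,Y)=\pi_j>0.
\]
By \eqref{eq:tight}, the dependency on the large class of any optimal partition therefore has coefficients of equal absolute value.

In particular, this holds for $Y\cup\{i\}$. So each $H_i$ with $i\in Q$ has all coordinates $\pm1$ in the basis $(H_l)_{l\in Y}$. Fix distinct $l,l'\in Y$. Since $|Q|\geq3$, two sensors $i,j\in Q$ have the same product of the coordinates at $l$ and $l'$. Then $H_i+H_j$ or $H_i-H_j$ lies in the span of the other $n-2$ rows of $Y$. This is a dependency among $n$ rows, contrary to general position. Hence $\lambda>K$.\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:group}:}
We compare estimates from subsets of sensors, as in~\cite{chong}, and we add costs over all correction radii, in the spirit of generalized minimum distance decoding~\cite{forney}.

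For an $r$-set $R\subseteq G$, put $\xi_R(v)\triangleq H_R^+v_R$, so that $\xi_R(H_Gu)=P_Ru$. Fix an integer $0\leq h\leq(d-1)/2$. For $J\subseteq G$ with $|J|=h$, define the semi-norms
\begin{align*}
\alpha_J(v)&\triangleq\max_R\norm{\xi_R(v)},\\
\rho_J(v)&\triangleq\max_{R,R'}\norm{\xi_R(v)-\xi_{R'}(v)},
\end{align*}
where $R,R'$ range over the $r$-subsets of $G\setminus J$. With $J$ ranging over all $h$-subsets of $G$, let
\[
\phi_h\triangleq\max\{0,\max_J(\alpha_J-\rho_J)\},\qquad\psi_h\triangleq\phi_h+\sum_J\rho_J.
\]
The function $\psi_h$ is a semi-norm, because
\[
\psi_h=\max\Big\{\sum_J\rho_J,\ \max_J\Big(\alpha_J+\sum_{J'\neq J}\rho_{J'}\Big)\Big\}.
\]

By homogeneity, assume $\norm u=1$. Let $\eta=\norm{P_Ru}$ for the set $R$ in \eqref{eq:group}, and let $j=\norm a_0$. The hypothesis gives, for every $J$,
\begin{align}
|\alpha_J(H_Gu)-\eta|\leq\delta,\qquad\rho_J(H_Gu)\leq\delta.\label{eq:leak}
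\end{align}
We make three observations.
\begin{enumerate}[(i)]
\item If $j\leq d-1-h$, then each $G\setminus J$ contains an $r$-set on which $a$ vanishes. Hence $\alpha_J(a)\leq\rho_J(a)$ for all $J$, and $\phi_h(a)=0\leq\phi_h(a+H_Gu)$.
\item If moreover $j\leq h$, then some $J$ contains the support of $a$. Using this $J$ and \eqref{eq:leak}, we get $\phi_h(a+H_Gu)\geq\eta-2\delta$.
\item For every $j$, \eqref{eq:leak} and the triangle inequality give $\phi_h(a+H_Gu)-\phi_h(a)\geq-\eta-2\delta$.
\end{enumerate}
The sum $\sum_J\rho_J$ changes by at most $2^k\delta$ between $a$ and $a+H_Gu$. Altogether,
\begin{multline*}
\psi_h(a+H_Gu)-\psi_h(a)\\
\geq\big(\mathbf 1_{j\leq h}+\mathbf 1_{j\leq d-1-h}-1\big)\eta-(2^k+2)\delta.
\end{multline*}
Define $f_G\triangleq\sum_{l=0}^{d-1}\psi_{\min\{l,d-1-l\}}$. The coefficients of $\eta$ add up to $2\max\{d-j,0\}-d\geq d-2j$. Since $0\leq\eta\leq1$ and $d\leq k$, this proves \eqref{eq:group}.\hfill$\blacksquare$

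\end{document}
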